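\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rex}{\mathrm{ex}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\numberwithin{equation}{section}

\title{A Short Proof of Global and Local Convergence for the\\ Inexact Gradient Descent Method with Momentum}
\author{Claude}
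\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. This paper gives a short, self-contained proof of the global and local convergence theorems of Khanh, Mordukhovich, and Tran for the inexact gradient descent method with momentum (IGDm), including the convergence rates. The known proof transfers the Polyak-\L ojasiewicz-Kurdyka (PLK) condition from the objective to a Lyapunov function on a product space, and in the local case it does so uniformly in the stepsize. We show that this transfer can be omitted. It suffices to apply the PLK inequality of the objective itself, once each time the size of the step is halved. The outcome is a length estimate in terms of the original desingularizing function, and both theorems follow from it.\\[1ex]
{\bf Key words}: inexact gradient descent, momentum, PLK conditions, global and local convergence\\[1ex]
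{\bf Mathematics Subject Classification (2020)} 90C26, 90C52, 65K05}

\section{Introduction}

We are concerned with momentum methods for the problem
\begin{equation}\label{problem}
{\rm minimize}\quad f(x)\quad\text{subject to }\;x\in\R^n.
\end{equation}
Our standing assumption is that $f$ is differentiable on an open convex set $X\subset\R^n$ and that $\nabla f$ is Lipschitz continuous on $X$ with constant $L>0$. Khanh, Mordukhovich, and Tran \cite{KMT} proposed for \eqref{problem} the {\em inexact gradient descent method with momentum} (IGDm), which combines momentum of heavy ball or Nesterov type with a relative error in the gradient. Their main results are a {\em global} theorem for $X=\R^n$ \cite[Theorem~3.5]{KMT} and a {\em local} theorem for a ball $X$ around a local minimizer \cite[Theorem~3.6]{KMT}. Both assert convergence of the iterates under the Polyak-\L ojasiewicz-Kurdyka (PLK) condition, with rates when the desingularizing function is a power.

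The difficulty is that momentum destroys the monotonicity of $f(x^k)$. What decreases is an energy $H_\alpha(x^k,x^{k-1})$, where $H_\alpha(x,y):=f(x)+\alpha\norm{x-y}^2$ as in \cite{ZK}, whereas the PLK condition is assumed for $f$. The usual remedy is to construct a new desingularizing function for $H_\alpha$ and then apply an abstract convergence theorem in $\R^{2n}$. Since $\alpha\to\infty$ as the stepsize tends to zero, the local theorem calls for a construction that is uniform in $\alpha$.

In this paper, we prove both theorems without any such construction. We cut the sequence of iterates into blocks, starting a new block as soon as the size of the step has been halved. Within a block the steps are bounded from below, so the length of the block is controlled by the energy lost in it. This loss is estimated by one application of the PLK inequality for $f$, at the first point of the block. The kinetic part of the energy leaves an error proportional to the first step of the block, and these errors form a geometric series. The stepsize cancels in the computation, so the uniformity needed for the local theorem is automatic. Table~\ref{tab} compares the two proofs. Ours uses no result from the literature.

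\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{KMT} & In this paper\\
\midrule
Decrease of the energy & Proposition 3.2 & Proposition~\ref{energy}\\
PLK condition for $H_\alpha$ & Proposition 2.8 (quoted) & not needed\\
Its uniformity in $\alpha$ & Proposition 2.9 & not needed\\
A priori bound on all steps & Proposition 3.3 & not needed\\
Convergence of the iterates & Proposition 2.5 (quoted), and a second & Lemmas~\ref{secant} and \ref{halving}, combined\\
 & argument for the local theorem & once in Proposition~\ref{length}\\
Rates & Propositions 2.6 and 2.10 (quoted) & Proposition~\ref{rates}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs}\label{tab}
\end{table}

We next relate the argument to earlier work. Abstract convergence theorems that assume the PLK condition for the Lyapunov function were obtained by Ochs, Chen, Brox, and Pock \cite{OCBP} and, in local form, by Ochs \cite{Ochs}. The transfer from $f$ to $H_\alpha$ is supplied by Li and Pong \cite{LP} for powers, by Wang and Wang \cite{WW} for general desingularizing functions, and by Josz, Lai, and Li \cite{JLL} uniformly in $\alpha$. This is the route of \cite{KMT}. Other frameworks for nonmonotone iterations have different hypotheses: \cite{QMLM} works with power desingularizing functions, and \cite{IJ} with vanishing stepsizes and bounded iterates.

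The technique closest to ours is the analysis of nonmonotone line searches by Qian, Tao, Pan, and Qi \cite{QTPQ} and by Kanzow and Lehmann \cite{KL}. They also use the PLK inequality of the objective and compare the current function value with a later value of a monotone reference sequence. That comparison is made over overlapping windows of a fixed, sufficiently large length, with the indices divided into two classes. Our blocks are disjoint and require neither device. Passing from bounds on tails of squares to finite length is also familiar in continuous time; see Feireisl and Simondon \cite{FS} for the power case.

Three of our steps are borrowed, and we include their proofs. The computation in Proposition~\ref{energy} is that of \cite[Proposition~3.2]{KMT}, with a different weight and with one term retained that is dropped there. The induction that keeps the iterates in a ball is standard \cite{AMA,ABS}. Proposition~\ref{rates} uses the standard recurrence for rates \cite{AB,FGP}, with the exponent $\max\{q,1/2\}$ known from \cite{LP}. Our contribution is the halving argument and the length estimate that it yields.

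Section~\ref{sec:prelim} recalls the PLK condition and proves two elementary lemmas. Section~\ref{sec:igdm} states the algorithm, derives the length estimate, and proves the two theorems. Section~\ref{sec:conc} contains closing comments.

\section{Preliminaries and Auxiliary Results}\label{sec:prelim}

We write $\N:=\{1,2,\ldots\}$, $\norm{\cdot}$ for the Euclidean norm, and $\B(x,r)$ for an open ball. As in \cite{KMT}, {\em linear convergence} is understood in the R-linear sense: the distance to the limit is $\cO(c^k)$ for some $c\in(0,1)$. Integrating $\nabla f$ along a segment gives the usual estimate
\begin{equation}\label{taylor}
|f(y)-f(x)-\ip{\nabla f(x),y-x}|\le\frac L2\norm{y-x}^2\quad\text{for all }\;x,y\in X.
\end{equation}

\begin{Definition}
The function $f$ satisfies the (basic) {\em PLK condition} at $\bar x\in X$ with {\em data} $(U,\eta,\varphi)$ if $U\subset X$ is an open neighborhood of $\bar x$, $\eta\in(0,\infty]$, the function $\varphi\colon[0,\eta)\to[0,\infty)$ is continuous and concave with $\varphi(0)=0$, it is $\mathcal C^1$-smooth with $\varphi'>0$ on $(0,\eta)$, and
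\begin{equation}\label{plk}
\varphi'\big(f(x)-f(\bar x)\big)\norm{\nabla f(x)}\ge1\quad\text{whenever }\;x\in U\;\text{ and }\;0<f(x)-f(\bar x)<\eta.
\end{equation}
The condition is {\em exponential} if $\varphi(t)=Mt^{1-q}$ with $M>0$ and $q\in[0,1)$.
\end{Definition}

Continuity of $\varphi$ at $0$ is no restriction, since subtracting $\varphi(0^+)$ on $(0,\eta)$ does not affect \eqref{plk}. The first lemma is a secant form of \eqref{plk}, which stays valid when $f(x)\le f(\bar x)$.

\begin{Lemma}\label{secant}
Let $f$ satisfy the PLK condition at $\bar x$ with data $(U,\eta,\varphi)$. If $x\in U$, $0\le t\le t'<\eta$, and $f(x)-f(\bar x)\le t'$, then
\[
f(x)-f(\bar x)-t\le\norm{\nabla f(x)}\big(\varphi(t')-\varphi(t)\big).
\]
\end{Lemma}
\begin{proof}
Put $h:=f(x)-f(\bar x)$. The right-hand side is nonnegative, so we may assume that $h>t$. Monotonicity and concavity give $\varphi(t')-\varphi(t)\ge\varphi(h)-\varphi(t)\ge\varphi'(h)(h-t)$. Now multiply by $\norm{\nabla f(x)}$ and use \eqref{plk}.
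\end{proof}

The second lemma is the halving argument.

\begin{Lemma}\label{halving}
Let $p<m$ be integers, and let $C$, $s_p,\ldots,s_{m-1}$, and $b_p,\ldots,b_m$ be nonnegative numbers such that
\begin{equation}\label{squares}
\sum_{j=k}^{i-1}s_j^2\le Cs_k(s_k+b_k-b_i)\quad\text{whenever }\;p\le k<i\le m.
\end{equation}
Then $\sum_{j=p}^{m-1}s_j\le2C(2s_p+b_p)$.
\end{Lemma}
\begin{proof}
We use induction on $m-p$. If $s_p=0$, then all $s_j$ vanish by \eqref{squares}. Otherwise, let $i$ be the first index with $p<i<m$ and $s_i\le s_p/2$, and let $i:=m$ if there is none. Since $s_j>s_p/2$ for $p\le j<i$, we get
\[
\sum_{j=p}^{i-1}s_j\le\frac2{s_p}\sum_{j=p}^{i-1}s_j^2\le2C(s_p+b_p-b_i).
\]
This suffices if $i=m$, and in particular if $m-p=1$. If $i<m$, add the inductive bound
\[
\sum_{j=i}^{m-1}s_j\le2C(2s_i+b_i)\le2C(s_p+b_i).\qedhere
\]
\end{proof}

\section{Inexact Gradient Descent Method with Momentum}\label{sec:igdm}

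The first subsection establishes the estimates shared by the global and local settings. The second one deduces the two theorems.

\subsection{The Algorithm and Its Basic Properties}

The following method is \cite[Algorithm~1]{KMT}.

\begin{Algorithm}[IGDm]\label{alg}\quad
\begin{itemize}[label=-]
\item {\bf Initialization:} Take $x^0=x^1\in X$, $\nu\in(0,1)$, $\tau>0$, and $\{\beta_k\},\{\gamma_k\}\subset[0,\infty)$.
\item {\bf Parameter conditions:} $\bar\beta:=\sup\beta_k<1$ and $\bar\delta:=\sup|\beta_k-\gamma_k|<\infty$.
\item {\bf Iteration} $k\ge1${\bf:} Set
\begin{align*}
&x^k_\rin:=x^k+\beta_k(x^k-x^{k-1}),\qquad x^k_\rex:=x^k+\gamma_k(x^k-x^{k-1}),\\
&x^{k+1}:=x^k_\rin-\tau g^k\quad\text{for any }g^k\text{ with }\;\norm{g^k-\nabla f(x^k_\rex)}\le\nu\norm{g^k}.
\end{align*}
\end{itemize}
\end{Algorithm}

Call iteration $k$ {\em admissible} if $x^k,x^k_\rin,x^k_\rex,x^{k+1}\in X$. Throughout this subsection, we impose the stepsize condition of \cite{KMT}, written as
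\begin{equation}\label{sigma}
\sigma=\sigma(\tau):=1-\nu-\max\big\{L\tau,\;2L\tau\bar\delta+(L\tau+1)\bar\beta^2\big\}>0.
\end{equation}
With $a:=1-\nu-L\tau\bar\delta\in(0,1)$, define the {\em size of the step} and the {\em energy} by
\[
s_k:=\norm{x^k-x^{k-1}}+\tau\norm{g^k},\qquad E_k:=f(x^k)+\frac a{2\tau}\norm{x^k-x^{k-1}}^2.
\]
These definitions immediately give
\begin{equation}\label{basic}
\norm{x^{k+1}-x^k}\le s_k\quad\text{and}\quad0\le E_k-f(x^k)\le\frac{s_k^2}{2\tau}.
\end{equation}

\begin{Proposition}\label{energy}
If iteration $k$ is admissible, then
\begin{equation}\label{descent}
\sigma s_k^2\le4\tau(E_k-E_{k+1})\quad\text{and}\quad\tau\norm{\nabla f(x^k)}\le2s_k.
\end{equation}
\end{Proposition}
\begin{proof}
Put $\ell:=L\tau$, $u:=x^{k+1}-x^k$, $v:=x^k-x^{k-1}$, and $w:=\tau g^k$, so that $u+w=\beta_kv$. Comparing both $\nabla f(x^k_\rin)$ and $g^k$ with $\nabla f(x^k_\rex)$ shows that
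\begin{equation}\label{error}
\norm{\tau\nabla f(x^k_\rin)-w}\le\ell\bar\delta\norm v+\nu\norm w.
\end{equation}
Hence $\tau\norm{\nabla f(x^k)}\le\ell(\bar\beta+\bar\delta)\norm v+(1+\nu)\norm w\le2s_k$, because $\ell\bar\beta$, $\ell\bar\delta$, and $\nu$ are less than $1$.

Next apply \eqref{taylor} at $x=x^k_\rin$ with $y=x^{k+1}$ and with $y=x^k$. Using \eqref{error} and then the identity $2\ip{w,u}=\beta_k^2\norm v^2-\norm u^2-\norm w^2$, we obtain
\begin{align*}
2\tau\big(f(x^{k+1})-f(x^k)\big)&\le2\ip{\tau\nabla f(x^k_\rin),u}+\ell\norm w^2+\ell\bar\beta^2\norm v^2\\
&\le2\ip{w,u}+\ell\bar\delta\big(\norm v^2+\norm u^2\big)+\nu\big(\norm w^2+\norm u^2\big)+\ell\norm w^2+\ell\bar\beta^2\norm v^2\\
&\le-a\norm u^2+\big(\ell\bar\delta+(\ell+1)\bar\beta^2\big)\norm v^2-(1-\nu-\ell)\norm w^2\\
&\le-a\norm u^2+(a-\sigma)\norm v^2-\sigma\norm w^2.
\end{align*}
Thus $2\tau(E_k-E_{k+1})\ge\sigma(\norm v^2+\norm w^2)\ge\sigma s_k^2/2$.
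\end{proof}

Whenever a reference point $\bar x$ is given, we write $e_k:=E_k-f(\bar x)$. The following length estimate is the center of the proof.

\begin{Proposition}\label{length}
Let $f$ satisfy the PLK condition at $\bar x$ with data $(U,\eta,\varphi)$, and let $1\le p<m$. Suppose that iterations $p,\ldots,m-1$ are admissible, that $x^p,\ldots,x^{m-1}\in U$, and that $e_p<\eta$ and $e_m\ge0$. Then
\begin{equation}\label{len}
\norm{x^m-x^p}\le\sum_{k=p}^{m-1}s_k\le\frac8\sigma\big(s_p+2\varphi(e_p)\big).
\end{equation}
\end{Proposition}
\begin{proof}
Let $p\le k<i\le m$. By \eqref{descent}, we have $0\le e_i\le e_k<\eta$. Summing \eqref{descent}, and then using \eqref{basic} and Lemma~\ref{secant} with $x=x^k$, $t=e_i$, $t'=e_k$, we get
\[
\sigma\sum_{j=k}^{i-1}s_j^2\le4\tau(e_k-e_i)\le2s_k^2+4\tau\big(f(x^k)-f(\bar x)-e_i\big)\le2s_k^2+8s_k\big(\varphi(e_k)-\varphi(e_i)\big),
\]
where the last step also uses $\tau\norm{\nabla f(x^k)}\le2s_k$. Lemma~\ref{halving} with $C=2/\sigma$ and $b_k=4\varphi(e_k)$ gives the second inequality in \eqref{len}. The first one follows from \eqref{basic}.
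\end{proof}

The rates are obtained for both settings at once.

\begin{Proposition}\label{rates}
Let $f$ satisfy the PLK condition at $\bar x$ with data $(U,\eta,\varphi)$, where $\varphi(t)=Mt^{1-q}$, $M>0$, and $q\in[0,1)$. Suppose that all iterations are admissible, that $s_k\to0$, and that $x^k\to\tilde x\in U$ with $f(\tilde x)=f(\bar x)$.
\begin{enumerate}[\bf(i)]
\item If $q\le1/2$, then $x^k\to\tilde x$, $\nabla f(x^k)\to0$, and $f(x^k)\to f(\tilde x)$ linearly.
\item If $q>1/2$, then
\begin{equation}\label{sublinear}
\norm{x^k-\tilde x}=\cO\big(k^{-\frac{1-q}{2q-1}}\big),\quad\norm{\nabla f(x^k)}=\cO\big(k^{-\frac1{4q-2}}\big),\quad|f(x^k)-f(\tilde x)|=\cO\big(k^{-\frac1{2q-1}}\big).
\end{equation}
\end{enumerate}
\end{Proposition}
\begin{proof}
Put $\theta:=\max\{q,1/2\}$. By \eqref{basic} and \eqref{descent}, we have $e_k\downarrow0$ and $s_k=\cO(e_k^{1/2})$. Consider only $k$ so large that $x^k\in U$ and $e_k<\min\{\eta,1\}$. Then \eqref{len} with $p=k$ and $m\to\infty$, \eqref{descent}, and \eqref{basic} give, respectively,
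\begin{equation}\label{reduce}
\norm{x^k-\tilde x}=\cO(e_k^{1-\theta}),\quad\norm{\nabla f(x^k)}=\cO(e_k^{1/2}),\quad|f(x^k)-f(\tilde x)|=\cO(e_k).
\end{equation}
It remains to bound $e_k$. We have $f(x^k)-f(\bar x)\le(M\norm{\nabla f(x^k)})^{1/\theta}$, by \eqref{plk} if the left-hand side is positive and trivially otherwise. Hence $e_k\le(2Ms_k/\tau)^{1/\theta}+s_k^2/(2\tau)=\cO(s_k^{1/\theta})$, and \eqref{descent} provides $\kappa\in(0,1)$ with
\[
e_k-e_{k+1}\ge\kappa e_k^{2\theta}\quad\text{for all large }k.
\]
If $q\le1/2$, this reads $e_{k+1}\le(1-\kappa)e_k$. If $q>1/2$, then either $e_k=0$ eventually, or the convexity of $t\mapsto t^{1-2q}$ yields
\[
e_{k+1}^{1-2q}-e_k^{1-2q}\ge(2q-1)e_k^{-2q}(e_k-e_{k+1})\ge(2q-1)\kappa.
\]
Either way, $e_k=\cO(k^{-1/(2q-1)})$. Both assertions now follow from \eqref{reduce}.
\end{proof}

\subsection{Convergence Analysis}

We begin with the {\em global} result, which contains \cite[Theorem~3.5]{KMT}.

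\begin{Theorem}\label{global}
Consider Algorithm~{\rm\ref{alg}} with $X=\R^n$ and
\[
\max\big\{L\tau,\;2L\tau\bar\delta+(L\tau+1)\bar\beta^2\big\}<1-\nu,
\]
and suppose that $\inf_{k\in\N}f(x^k)>-\infty$. Then:
\begin{enumerate}[\bf(i)]
\item $\nabla f(x^k)\to0$.
\item If $f$ satisfies the PLK condition at an accumulation point $\bar x$ of $\{x^k\}$, then $x^k\to\bar x$ and $\nabla f(\bar x)=0$.
\item If moreover $\varphi(t)=Mt^{1-q}$ with $M>0$, then $\{x^k\}$, $\{\nabla f(x^k)\}$, and $\{f(x^k)\}$ converge linearly for $q\in[0,1/2]$, and \eqref{sublinear} holds with $\tilde x=\bar x$ for $q\in(1/2,1)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
All iterations are admissible, so $\{E_k\}$ is nonincreasing. It is bounded from below since $E_k\ge f(x^k)$. Thus \eqref{descent} gives $s_k\to0$ and $\nabla f(x^k)\to0$, which proves (i).

Let $(U,\eta,\varphi)$ be the data in (ii), and take a ball $\B(\bar x,\rho)\subset U$. Along a subsequence with $x^k\to\bar x$, we have $e_k\to0$ by \eqref{basic}. By monotonicity, $e_k\downarrow0$ along the whole sequence. We can therefore fix $p$ with
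\[
e_p<\eta\quad\text{and}\quad\norm{x^p-\bar x}+\frac8\sigma\big(s_p+2\varphi(e_p)\big)<\rho.
\]
If $x^p,\ldots,x^{m-1}\in\B(\bar x,\rho)$, then \eqref{len} shows that $x^m\in\B(\bar x,\rho)$. By induction, \eqref{len} holds for all $m>p$. Hence $\sum s_k<\infty$, and $\{x^k\}$ converges. Its limit must be $\bar x$, which is stationary by (i). This proves (ii), and (iii) follows from Proposition~\ref{rates}.
\end{proof}

The {\em local} result contains \cite[Theorem~3.6]{KMT}. Its proof is the same induction started at $p=1$, together with a check that the iterations are admissible.

\begin{Theorem}\label{local}
Let $X=\B(\bar x,r)$, where $\bar x$ is a local minimizer at which $f$ satisfies the PLK condition with data $(U,\eta,\varphi)$. Let $\bar\beta<\sqrt{1-\nu}$, and fix any $T>0$ with $\sigma(T)>0$; all small $T$ qualify, since $\sigma(0)=1-\nu-\bar\beta^2>0$. Then there is $\xi\in(0,r]$ such that every run of Algorithm~{\rm\ref{alg}} with $x^0=x^1\in\B(\bar x,\xi)$ and $\tau\in(0,T]$ has the following properties:
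\begin{enumerate}[\bf(i)]
\item The points $x^k$, $x^k_\rin$, $x^k_\rex$ remain in $X$ and have a common limit $\tilde x\in X$, which is a local minimizer of $f$ with $f(\tilde x)=f(\bar x)$.
\item If $\varphi(t)=Mt^{1-q}$ with $M>0$, then $\{x^k\}$, $\{\nabla f(x^k)\}$, and $\{f(x^k)\}$ converge linearly for $q\in[0,1/2]$, and \eqref{sublinear} holds for $q\in(1/2,1)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Shrinking $U$, assume that $U=\B(\bar x,(6+2\bar\delta)\rho)\subset X$ for some $\rho>0$ and that $0\le f-f(\bar x)<\eta$ on $U$. By continuity, choose $\xi\in(0,\rho]$ such that
\begin{equation}\label{xi}
\norm{x-\bar x}+\frac8{\sigma(T)}\Big(\norm{x-\bar x}+2\varphi\big(f(x)-f(\bar x)\big)\Big)<\rho\quad\text{for all }\;x\in\B(\bar x,\xi).
\end{equation}
Take a run as in the statement, and note that $\sigma(\tau)\ge\sigma(T)>0$. Since $\nabla f(\bar x)=0$ and $L\tau<1-\nu$, we have
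\begin{equation}\label{onestep}
\tau\norm{g^k}\le\frac\tau{1-\nu}\norm{\nabla f(x^k_\rex)}\le\norm{x^k_\rex-\bar x}\quad\text{whenever }\;x^k_\rex\in X.
\end{equation}
As $x^0=x^1$, it follows that $s_1\le\norm{x^1-\bar x}$ and $e_1=f(x^1)-f(\bar x)<\eta$. Furthermore, if $x^{k-1},x^k\in\B(\bar x,\rho)$, then $\beta_k\le1$, $\gamma_k\le1+\bar\delta$, and \eqref{onestep} give
\[
\norm{x^k_\rin-\bar x}<3\rho,\qquad\norm{x^k_\rex-\bar x}<(3+2\bar\delta)\rho,\qquad\norm{x^{k+1}-\bar x}<(6+2\bar\delta)\rho.
\]
These three points then lie in $U$, so iteration $k$ is admissible and $e_{k+1}\ge f(x^{k+1})-f(\bar x)\ge0$.

Consequently, if $m\ge2$ and $x^0,\ldots,x^{m-1}\in\B(\bar x,\rho)$, then Proposition~\ref{length} applies with $p=1$, and \eqref{xi} shows that $x^m\in\B(\bar x,\rho)$. By induction, all iterations are admissible and $\sum s_k<\infty$. Hence $\{x^k\}$ converges to a point $\tilde x$ with $\norm{\tilde x-\bar x}\le\rho$, and so do $\{x^k_\rin\}$ and $\{x^k_\rex\}$. We have $\tilde x\in U$, and $\nabla f(\tilde x)=0$ by \eqref{descent}, so \eqref{plk} rules out $f(\tilde x)>f(\bar x)$. Thus $f(\tilde x)=f(\bar x)$, and $\tilde x$ minimizes $f$ on the open set $U$. This proves (i), and (ii) follows from Proposition~\ref{rates}.
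\end{proof}

\begin{Remark}
The two theorems are slightly stronger than their counterparts in \cite{KMT}.
\begin{enumerate}[\bf(i)]
\item The requirement $\nabla f(x^k_\rex)\ne0$ of \cite[Assumption~1]{KMT} is not used.
\item The local theorem allows every $T$ that satisfies the global stepsize condition. The proof in \cite{KMT} also needs $4\sqrt2\,LT(1+\bar\delta)<(1-\bar\beta)(1-\nu)$.
\item For $q>1/2$, the rates stated in \cite{KMT} are $\cO(k^{-(1-q)/(2q-1)})$ for the iterates and gradients and $\cO(k^{-(2-2q)/(2q-1)})$ for the function values. They follow from \eqref{sublinear} because $1-q<1/2$. The better exponent $1/(2q-1)$ is the usual one for the energy; compare \cite{Ochs}.
\end{enumerate}
\end{Remark}

\section{Concluding Remarks and Future Research}\label{sec:conc}

Global and local convergence of IGDm both follow from the length estimate \eqref{len}, which involves only the desingularizing function of the objective. The results of \cite[Section~4]{KMT} on extragradient, sharpness-aware, and proximal point methods with momentum are deduced there from the two theorems proved above, and we have not revisited those reductions.

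The proof of \eqref{len} uses the algorithm only through \eqref{basic} and \eqref{descent}. In particular, the energy need not be a function of finitely many iterates. It may therefore be worth trying the halving argument on methods with long memory or variable weights, for which a fixed Lyapunov function with the PLK property is harder to find.

\end{document}
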